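# The Critical Intrinsic Dimension for Nearest Neighbor Anomaly Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance to the $k$th nearest neighbor is a standard anomaly score. For $k$ proportional to $n$, Gu, Akoglu and Rinaldo showed that it converges uniformly over $\mathbb R^d$ at rate $\sqrt{d\log n/n}$. We determine how far this can be improved when the normal data lie on a $b$-dimensional manifold with $\beta$ bounded derivatives. Up to a logarithmic factor, the minimax rate is $n^{-1/2}$ in every ambient dimension if and only if $b\le 2\beta$. Above this critical dimension, the factor $\sqrt d$ is replaced by $d^\alpha$, with
$$\alpha=\frac{(\beta+1)(b-2\beta)}{4\beta(b-1)},$$
until $d$ reaches an explicit power of $n$, after which the rate no longer depends on $d$. For manifolds of bounded curvature the critical dimension is four, and beyond it the worst-case rate is $n^{-2(b-1)(b+4)/(7b^2-16)}$. We also find the exact additional cost of Huber contamination. The unmodified nearest neighbor score attains these rates, and the lower bounds hold for all estimators.

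## 1 Introduction

An unsupervised anomaly detector assigns a score to each point and flags the points whose scores are large. One of the simplest scores is the distance to the $k$th nearest neighbor (NN) in the sample [2]. It is the case $q=\infty$ of the empirical distance-to-a-measure (DTM) [3].

Gu, Akoglu and Rinaldo [1] analyzed this score under Huber's contamination model. They bound its error by $\sqrt{\log n/n}$ at the sample points, and by $\sqrt{d\log n/n}$ over all of $\mathbb R^d$. The second bound is the one that covers arbitrary future observations. Their model also gives the normal data an intrinsic dimension $b$, which does not enter either bound. It is natural to ask whether $b$ can replace $d$. For queries on the support of the normal data, a covering argument shows that it can. Anomalies, however, lie off that support.

Earlier work leaves this question open. Chazal, Massart and Michel [4] bound the uniform error of the DTM of finite order through the covering numbers of the query region. Adaptation results for NN regression and kernel density estimation [5, 6, 7] put the intrinsic dimension in the exponent of $n$, but retain VC-type constants that can grow with $d$. Max-sliced Wasserstein bounds [8, 9] are dimension-free. They control averages of quantiles, however, and smoothing a threshold turns a rate $n^{-1/2}$ for Lipschitz test functions into only $n^{-1/4}$ for a single quantile. The closest model to ours is that of Schreuder, Brunel and Dalalyan [10], who study contaminated smooth images of a cube. Their rate also changes at $b=2\beta$, but it concerns smooth test functions, with a constant depending on $d$.

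In this paper, we find the minimax rate jointly in $n$, $d$ and the contamination level, up to a logarithmic factor. The main difficulty is that the distance to a query can be almost constant on much of the manifold. Hence there is no margin condition, as in [13], to convert approximations of functions into approximations of their sublevel sets. We prove an entropy bound for sublevel sets that needs no such condition, and construct a family of tori showing that the resulting rate is sharp.

## 2 Worst-Case Performance of NN-methods

For integers $b,\beta\ge1$, define
$$
\alpha=\begin{cases}0,& b\le2\beta,\\[1mm] \dfrac{(\beta+1)(b-2\beta)}{4\beta(b-1)},& b>2\beta,\end{cases}
\qquad
\kappa=\frac1{1+2\alpha+2\beta/b},
\qquad
\rho=\frac{(d\wedge n^\kappa)^\alpha}{\sqrt n}.
$$
We will show that, without contamination, the minimax rate is $\rho$ up to a logarithmic factor. Since $\alpha<1/2$, the power of $d$ is always smaller than in [1]. Table 1 gives the case of bounded curvature.

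**Table 1.** The rate $\rho$ for $\beta=2$.

| $b$ | $\le4$ | $5$ | $6$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| $d\le n^\kappa$ | $n^{-1/2}$ | $d^{3/32}n^{-1/2}$ | $d^{3/20}n^{-1/2}$ | $d^{1/4}n^{-1/2}$ | $d^{3/8}n^{-1/2}$ |
| $d\ge n^\kappa$ | $n^{-1/2}$ | $n^{-24/53}$ | $n^{-25/59}$ | $n^{-7/19}$ | $n^{-2/7}$ |

## 3 Theoretical Analysis

We first describe the model, then state the upper and lower bounds and their consequences for detection. Proofs are deferred to the Appendix.

### 3.1 Problem Setup

We observe $n\ge3$ independent points from a distribution
$$P=(1-\varepsilon)P_0+\varepsilon P_1$$
on $\mathbb R^d$. Here $P_0$ generates the normal instances and $P_1$ is arbitrary. Fix $m\in(0,1)$, put $\bar m=m\wedge(1-m)$, and assume $\varepsilon\le\bar m/4$.

**Definition 3.1 (NN radius [1]).** For $p\in(0,1)$, let $r_p(x)=\inf\{r>0:P(B(x,r))\ge p\}$, where $B(x,r)$ is the closed Euclidean ball. Let $\hat r_p$ be the same quantity for the empirical measure.

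Thus $\hat r_m$ is the $k$th NN distance with $k=\lceil mn\rceil$. The benchmark experiments in [1] use $m=0.03$. We make two assumptions, with a constant $L\ge4/\bar m$.

- **Assumption (A1).** For every $x\in\mathbb R^d$ and $|p-m|\le1/L$, we have $|r_p(x)-r_m(x)|\le L|p-m|$.

- **Assumption (A2′).** $P_0$ is a sum of at most $L$ push-forward measures $(\Psi_i)_\#(p_i\,dz)$. Here $p_i:[0,1]^b\to[1/L,L]$, and the maps $\Psi_i\in C^\beta([0,1]^b;\mathbb R^d)$ satisfy
$$\|\partial^\nu\Psi_i(z)\|\le L\quad(0\le|\nu|\le\beta),\qquad \|\Psi_i(z)-\Psi_i(z')\|\ge\|z-z'\|/L.$$

Assumption (A1) is the quantile form of the assumption of the same name in [1], imposed at every query. Assumption (A2′) implies their $(a,b)$-condition (A2). It holds, for some $L$, whenever $P_0$ has a density bounded above and below on a compact $b$-dimensional $C^\beta$ submanifold.

Let $\mathcal P(d,\varepsilon)$ be the class of distributions satisfying both assumptions with contamination level at most $\varepsilon$. **Throughout, $c$ and $C$ denote positive constants depending only on $b,\beta,m,L$.**

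### 3.2 Uniform bounds for $\hat r_m$

**Theorem 3.2.** Let $P\in\mathcal P(d,\varepsilon)$ and $\delta\in(0,1)$, and set
$$E=\rho\,\log^{5/2}(n/\delta)+\varepsilon\wedge\sqrt{\varepsilon d/n}.$$
If $E\le c$, then with probability at least $1-\delta$,
$$\sup_{x\in\mathbb R^d}|\hat r_m(x)-r_m(x)|\le CE.$$

Apart from the logarithm, no estimator can improve either term.

**Theorem 3.3.** Let $d\ge2b+4$, and let $L$ be sufficiently large in terms of $b,\beta,m$. For every estimator $\tilde r$ there is a $P\in\mathcal P(d,\varepsilon)$ under which, with probability at least $1/3$,
$$\sup_{x\in\mathbb R^d}|\tilde r(x)-r_m(x)|\ge c\left(\rho+\varepsilon\wedge\sqrt{\varepsilon d/n}\right).$$

**Remark.** The term $\rho$ is already forced with no contamination, with queries of bounded norm, and with a support known to the statistician. That support is a $C^\infty$ torus contained in a sphere, and for $\beta\ge2$ its reach is at least $c$. The second term shows that the rate $\sqrt{d/n}$ of [1] does occur when $\varepsilon$ is constant and $d\le n$. By Theorem 3.2, it is then caused by the contamination.

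### 3.3 Anomaly detection: guarantees and limits

Call a set $A\subset\mathbb R^d$ *$h$-accurate at threshold $t$* if it contains every $x$ with $r_m(x)\ge t+h$ and no $x$ with $r_m(x)\le t-h$. The parameter $h$ plays the role of the buffer in Proposition 3.6 of [1]. If the population score separates their safety zone from the anomalies by $2h$, then a set that is $h$-accurate at the midpoint separates them too.

**Theorem 3.4.**

(a) On the event of Theorem 3.2, the set $\{\hat r_m>t\}$ is $h$-accurate at $t$, for all $t$ and all $h>CE$.

(b) Under the conditions of Theorem 3.3, there is a threshold $t_0$ with the following property. Every data-dependent set fails to be $c\rho$-accurate at $t_0$, with probability at least $1/3$, under some $P\in\mathcal P(d,0)$.

Without contamination, the sample size that is necessary and sufficient for accuracy $h$ is therefore, up to logarithmic factors,
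$$h^{-2}\left(d\wedge h^{-2b/(b+2\beta)}\right)^{2\alpha}.$$

### 3.4 An illustrative example

We describe informally where the exponent $\alpha$ comes from when $b>2\beta$. The full construction is in Appendix B.5.

Take $2K$ cells of side about $K^{-1/b}$ in a torus, and bend each cell into its own ambient direction. Smoothness allows a displacement of $K^{-\beta/b}$. A bounded query can then move closer to any $K$ chosen cells at once, by an amount $a\asymp K^{-1/2-\beta/b}$.

Next, in one direction shared by all cells, raise in each cell a flat plateau of radius $w$ and height about $a$. Its wall can be as thin as $s\asymp a^{1/\beta}$. A ball around the query now captures exactly the chosen plateaus. Its boundary crosses their walls, which add $Kw^{b-1}s/a$ to the density of the distance to the query. We take $w$ as large as possible while keeping this quantity bounded, so that errors in mass become comparable errors in radius.

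The mass of each plateau is uncertain by $\sqrt{w^b/n}$, and some query aligns all $K$ errors. The total error is $Kw^{b/2}/\sqrt n\asymp K^\alpha/\sqrt n$. The construction requires $K\lesssim d$, and requires the total error to be at most $a$, which means $K\lesssim n^\kappa$.

## 4 Conclusions

We have determined the uniform accuracy of the $k$th NN anomaly score for data on a smooth manifold. Low intrinsic dimension removes the ambient dimension from the rate exactly when $b\le2\beta$. In all cases the empirical score is nearly minimax, without knowledge of $b$, $\beta$ or $\varepsilon$. A factor $\log^{5/2}n$ remains between our bounds. We have not treated the regime $k/n\to0$ or the DTM of finite order.

# Appendices

## A Definitions for the Proofs

For real $K\ge1$, define
$$
s_K=K^{-1/b-1/(2\beta)},\qquad
w_K=\begin{cases}s_K,&b\le2\beta,\\ (s_K^{\beta-1}/K)^{1/(b-1)},&b>2\beta,\end{cases}
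\qquad u_K=w_Ks_K^{\beta-1}.
$$
These are powers of $K$, and they satisfy
$$s_K\le w_K\le K^{-1/b},\qquad u_K\le Kw_K^b,\qquad Ku_K\le K^{2\alpha}.\tag{1}$$
The last two relations are equalities when $b>2\beta$. To check (1), note that
$$s_K^{\beta-b}/K=K^{(b-2\beta)(b+\beta)/(2b\beta)}.$$
This gives $s_K\le w_K$ for $b>2\beta$, and $u_K\le Kw_K^b$ for $b\le2\beta$. The other relations follow by substitution.

Let $Z$ be the disjoint union of the cubes in (A2′). The maps $\Psi_i$ define a map $\Psi$ on $Z$, and the densities $p_i$ define a probability measure $\mu$ on $Z$. Write $\mu_n$ for the empirical measure of $n$ draws from $\mu$. Put
$$\Phi=(\Psi,\|\Psi\|^2),\qquad f_v=\langle v,\Phi\rangle,\qquad \mathcal F=\{f_v-t:\ \|v\|\le1,\ |t|\le2L^2+1\}.$$
We have $\|\Phi\|\le2L^2$, and all derivatives of $\Phi$ up to order $\beta$ have norm at most $C$.

## B Proof of Theorems

### B.1 Entropy of the distance functions

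The first lemma is not new in substance. It is a dual form, with a logarithmic loss, of the entropy bound of Siegel and Xu [11] for smoothly parameterized dictionaries, in the line of work of Ball and Pajor [12].

We use the dual Sudakov inequality [14, Section 3.3]. For any seminorm $\|\cdot\|_*$ on a Euclidean space, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|G\|_*/\tau)^2)$ balls of $\|\cdot\|_*$-radius $\tau$. Here $G$ is a standard Gaussian vector and $C$ is absolute.

**Lemma B.1.** For $1\le K\le n$, the class $\mathcal F$ has an $s_K^\beta$-net in the supremum norm with at most $\exp(CK\log n)$ elements.

*Proof.* Divide each cube into $\lceil K^{1/b}\rceil^b$ equal subcubes. Let $\Pi$ be the orthogonal projection onto the span of the derivatives of $\Phi$ of order less than $\beta$ at their centers. The rank of $\Pi$ is at most $CK$. By Taylor's theorem, $\Phi^\perp=\Phi-\Pi\Phi$ satisfies $\|\Phi^\perp\|\le CK^{-\beta/b}$. Write
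$$f_v-t=(\langle\Pi v,\Phi\rangle-t)+\langle v,\Phi^\perp\rangle.$$
A volume argument covers the first summand to accuracy $cs_K^\beta$ with $\exp(CK\log n)$ functions.

For the second summand, let $\|v\|_*$ be the maximum of $|\langle v,\Phi^\perp\rangle|$ over a grid of mesh $cs_K^\beta$. The grid has at most $n^C$ points, so $\mathbb E\|G\|_*\le CK^{-\beta/b}\sqrt{\log n}$. Since $s_K^\beta=K^{-1/2-\beta/b}$, dual Sudakov with $\tau=cs_K^\beta$ gives a cover of size $\exp(CK\log n)$. The approximation extends off the grid because $\Phi^\perp$ is $C$-Lipschitz. Moving the centers into the class at most doubles the radius. ∎

### B.2 Entropy of the sublevel sets

The sublevel sets of two nearby functions can differ on a large set. The next lemma shows that this difference is nevertheless stable under small translations.

**Lemma B.2.** Let $0<s\le1$ and $0<\gamma\le s^\beta$. Let $f,g\in C^\beta[0,1]$ satisfy $|f^{(\beta)}|,|g^{(\beta)}|\le C$ and $|f-g|\le2s^\beta$. Put
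$$H=\mathbf 1\{f\le0\}-\mathbf 1\{g\le0\},\qquad U=\{|f|\le\gamma\}\cup\{|g|\le\gamma\}.$$
Then, for $0\le t\le s$,
$$\int_0^{1-t}|H(z+t)-H(z)|\,dz\le C\frac{s^\beta}{\gamma}|U|.$$

*Proof.* Let $W$ be the set of $z$ such that $H(z)\ne0$ and $f$ or $g$ has a zero within distance $s$ of $z$. If $H(z+t)\ne H(z)$, then $z$ or $z+t$ lies in $W$. So the integral is at most $4|W|$.

Take $z\in W\setminus U$, and let $z'$ be a zero of $fg$ nearest to $z$, say with $f(z')=0$. Let $I$ be the interval between $z$ and $z'$, so that $0<|I|\le s$. In the interior of $I$ the functions $f$ and $g$ have opposite signs. Hence $|f|\le2s^\beta$ on $I$. The Landau–Kolmogorov inequality on an interval gives
$$\sup_I|f'|\le C\Big(|I|^{-1}\sup_I|f|+|I|^{\beta-1}\sup_I|f^{(\beta)}|\Big)\le C\frac{s^\beta}{|I|}.$$
Since $f(z')=0$, the set $U$ occupies at least a fraction $c\gamma/s^\beta$ of $I$.

Thus the uncentered Hardy–Littlewood maximal function of $\mathbf 1_U$ is at least $c\gamma/s^\beta$ on $W\setminus U$. The weak $(1,1)$ inequality yields $|W|\le C(s^\beta/\gamma)|U|$. ∎

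For $\gamma>0$ and $M\ge1$, let $\mathcal F_M=\{f\in\mathcal F:\mu(|f|\le\gamma)\le M\gamma\}$. This restricts the mass near the zero set at the single scale $\gamma$.

**Proposition B.3.** Suppose $1\le K\le n$ and $\gamma\le s_K^\beta$. There is a family of at most $\exp(CMK\log n)$ functions, with values in $\{-1,0,1,2\}$, such that for every $f\in\mathcal F_M$ some member is within $CMu_K$ of $\mathbf 1\{f\le0\}$ in $L^1(\mu)$.

*Proof.* Drop the subscript $K$. By Lemma B.1, $\mathcal F_M$ has a $2s^\beta$-net of size $\exp(CK\log n)$ whose elements belong to $\mathcal F_M$. Given $f\in\mathcal F_M$, take $g$ in this net with $|f-g|\le2s^\beta$, and put $H=\mathbf 1\{f\le0\}-\mathbf 1\{g\le0\}$. It suffices to approximate $H$ on each of the at most $L$ cubes, where $\mu$ is comparable to Lebesgue measure.

Apply Lemma B.2 on lines parallel to a coordinate axis. By Fubini's theorem,
$$\int|H(z+te_i)-H(z)|\,dz\le CMs^\beta\qquad(|t|\le s).$$
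Here and below, we integrate over those $z$ for which both arguments lie in the cube. A translation by $y$ with $\|y\|_\infty\le2w$ is a succession of at most $Cw/s$ such steps, all staying in the cube. Therefore
$$\int|H(z+y)-H(z)|\,dz\le CMu\qquad(\|y\|_\infty\le2w).\tag{2}$$

Partition the cube into equal cells $Q$ of side $w'\in[w/2,w]$. Draw independent uniform points $z_Q\in Q$, and set $\tilde H=H(z_Q)$ on $Q$. Let $N$ be the number of pairs of cells that share a face and on which $\tilde H$ differs. By (2),
$$\mathbb E\left[\|H-\tilde H\|_1+(w')^bN\right]\le (w')^{-b}\int_{\|y\|_\infty\le2w'}\int|H(z+y)-H(z)|\,dz\,dy\le CMu.$$
Some realization therefore has $\|H-\tilde H\|_1\le CMu$ and $N\le CMu/w^b\le CMK$, where the last step uses (1).

The function $\tilde H$ is determined by its value on one cell together with the positions and sizes of its jumps. There are at most $n^C$ faces, so there are at most $\exp(CMK\log n)$ possibilities for $\tilde H$. The functions $\mathbf 1\{g\le0\}+\tilde H$ form the required family. ∎

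### B.3 A uniform bound in the Lévy distance

Write $\ell=\log(n/\delta)$.

**Proposition B.4.** Let $\Delta=C\rho\ell^{5/2}$. With probability at least $1-\delta$, for all $\|v\|\le1$ and $t\in\mathbb R$,
$$\mu(f_v\le t-\Delta)-\Delta\le\mu_n(f_v\le t)\le\mu(f_v\le t+\Delta)+\Delta.$$

*Proof.* Let $\gamma=A\rho\ell^{3/2}$, where the constant $A\ge1$ is chosen in Step 1. The constants $C$ in that step do not depend on $A$. We may assume $\gamma\le1$, since otherwise the claim is trivial. Put
$$D=d\wedge n^\kappa,\qquad K_*=d\wedge\gamma^{-2b/(b+2\beta)}.$$
Then
$$1\le K_*\le D\le n,\qquad D/n\le\rho.\tag{3}$$
Indeed, if $d>n^\kappa$ then $\gamma\ge\rho=D^{-(b+2\beta)/(2b)}$, which gives $K_*\le D$. The last inequality in (3) follows from $\kappa(1-\alpha)\le1/2$. This is equivalent to $4\alpha\ge1-2\beta/b$, which holds by the definition of $\alpha$.

Fix a $\gamma$-net $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le CK_*\log n$. It exists by a volume argument if $K_*=d$, and by Lemma B.1 otherwise.

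*Step 1: chaining.* Choose $J$ with $2^J\le K_*<2^{J+1}$. Let $M\in\{1,2,4,\dots\}$ and $g\in\mathcal N\cap\mathcal F_M$. For $0\le j\le J$ we have $\gamma\le s_{2^j}^\beta$, so Proposition B.3 with $K=2^j$ supplies an approximation $\pi_j$ of $\mathbf 1\{g\le0\}$. Set $\pi_{-1}=0$ and $\pi_{J+1}=\mathbf 1\{g\le0\}$.

For $0\le j\le J+1$, the increment $\pi_j-\pi_{j-1}$ is bounded by $3$ and has second moment at most $CMu_{2^j}$. As $g$ varies, it ranges over at most $\exp(CM2^j\log n)$ functions. Bernstein's inequality, a union bound and (1) show that, outside an event of probability $\delta e^{-M2^j}$, all of them satisfy
$$|(\mu_n-\mu)(\pi_j-\pi_{j-1})|\le CM\left(\sqrt{\frac{2^ju_{2^j}\ell}{n}}+\frac{2^j\ell}{n}\right)\le CM\left(2^{j\alpha}\sqrt{\frac\ell n}+\frac{2^j\ell}n\right).$$
The exceptional probabilities, summed over $M$ and $j$, total at most $\delta$. By (3) and $J\le C\log n$, the sum of these bounds over $j$ is at most $CM\rho\ell^{3/2}$. This is at most $M\gamma/2$ for large $A$. Taking for each $g$ the smallest admissible $M$, we obtain
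$$\mu_n(g\le0)\le\mu(g\le0)+\mu(|g|\le\gamma)+\gamma\qquad\text{for all }g\in\mathcal N.\tag{4}$$

*Step 2: choosing a level.* Put $\Delta_0=5\gamma\lceil\log_2(2/\gamma)\rceil\le C\rho\ell^{5/2}$. We may assume $\Delta_0\le1$. Let $f=f_v-t$ with $|t|\le2L^2$, the other values of $t$ being trivial. Define
$$T(\tau)=\mu(\tau<f\le\Delta_0)+\gamma.$$
Since $T(0)\le2$ and $T(\Delta_0)=\gamma$, some $\tau\in\{0,5\gamma,\dots,\Delta_0-5\gamma\}$ satisfies $T(\tau)\le2T(\tau+5\gamma)$. Equivalently,
$$\mu(\tau<f\le\tau+5\gamma)\le T(\tau+5\gamma).$$

Take $g\in\mathcal N$ within $\gamma$ of $f-\tau-3\gamma\in\mathcal F$. Then
$$\{f\le0\}\subset\{g\le0\}\subset\{f\le\tau+5\gamma\},\qquad \{|g|\le\gamma\}\subset\{\tau<f\le\tau+5\gamma\}.$$
By (4),
$$\mu_n(f\le0)\le\mu(f\le\tau+5\gamma)+T(\tau+5\gamma)+\gamma=\mu(f\le\Delta_0)+2\gamma.$$
Applying this to $-f$ and taking complements gives $\mu_n(f\le0)\ge\mu(f<-\Delta_0)-2\gamma$. The claim follows for any $\Delta\ge2\Delta_0$. ∎

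### B.4 Proof of Theorems 3.2 and 3.4(a)

Generate the sample from the first $n-N_1$ terms of an i.i.d. $P_0$ sequence and the first $N_1$ terms of an i.i.d. $P_1$ sequence, where $N_1\sim\mathrm{Bin}(n,\varepsilon)$ is independent of both. Let $n_1=\lfloor\varepsilon n\rfloor$. Each of the following holds with probability at least $1-\delta/3$.

1. Replacing $N_1$ by $n_1$ changes the empirical measure of every set by at most $C\sqrt{\ell/n}$. This is Hoeffding's inequality.
2. The conclusion of Proposition B.4 holds for the first $n-n_1\ge7n/8$ normal points.
3. The first $n_1$ anomalies contribute, on every ball, an error of at most
$$\frac{n_1}{n}\wedge\frac{C\sqrt{n_1(d+\ell)}}{n}\le CE.$$
This is the VC inequality [17, Theorem 8.3.23] with bounded differences, since balls have VC dimension $d+1$.

Fix $x$, and put $\Lambda=1+2\|x\|$ and $v=(-2x,1)/\Lambda$. Then $\|v\|\le1$ and $f_v=(\|\Psi-x\|^2-\|x\|^2)/\Lambda$. Let $F$ and $F_n$ be the true and empirical distribution functions of $(\|X-x\|^2-\|x\|^2)/\Lambda$ under the full mixture. The three statements give, with $\Delta'=CE$ and simultaneously for all $x$ and $t$,
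$$F(t-\Delta')-\Delta'\le F_n(t)\le F(t+\Delta')+\Delta'.$$
Since $E\le c$, we may assume $\Delta'\le1/L\le m/4$. Passing to quantiles,
$$r_{m-\Delta'}(x)^2-\Lambda\Delta'\le\hat r_m(x)^2\le r_{m+\Delta'}(x)^2+\Lambda\Delta'.\tag{5}$$

For $p\ge m/2$, the ball $B(x,r_p(x))$ has $P_0$-mass at least $m/4$. By (A2′), $P_0$ is supported in $B(0,L)$ and satisfies $P_0(B(x,r))\le Cr^b$. Hence
$$r_p(x)\ge\max\{c,\|x\|-L\}\ge c'\Lambda.$$
So (5) implies
$$r_{m-\Delta'}(x)-C\Delta'\le\hat r_m(x)\le r_{m+\Delta'}(x)+C\Delta'.$$
Assumption (A1) now gives Theorem 3.2, and Theorem 3.4(a) is immediate. ∎

### B.5 Proof of Theorems 3.3 and 3.4(b)

We use two standard facts. Write $\mathrm{Ham}$ for the Hamming distance.

**Lemma B.5.** Let $P_\omega$, $\omega\in\{\pm1\}^K$, satisfy $\chi^2(P_\omega,P_{\omega'})\le1/(50n)$ whenever $\mathrm{Ham}(\omega,\omega')=1$. Suppose that each $\omega$ has a set of acceptable outputs, and that no output is acceptable for two indices at distance at least $K/10$. Then every procedure is unacceptable with probability at least $1/3$ under some $P_\omega$.

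*Proof.* Let $\hat\omega$ be an index for which the output is acceptable, or an arbitrary index if there is none. By Pinsker's inequality, neighboring product measures are within $1/10$ in total variation. Assouad's lemma [15, Theorem 2.12] gives an $\omega$ with $\mathbb E_\omega\mathrm{Ham}(\hat\omega,\omega)\ge\frac K2(1-\frac1{10})$. So $\mathrm{Ham}(\hat\omega,\omega)\ge K/10$ with probability at least $0.35$. On that event the output is unacceptable for $\omega$. ∎

**Lemma B.6.** Suppose $P_0=\Psi_\#(p_0\,dz)$, where $\Psi$ is Lipschitz on $[0,1]^b$ and $1/2\le p_0\le3/2$. Then (A1) holds for every $P_1$ and every $\varepsilon\le\bar m/4$, once $L$ is large in terms of $b$, $m$ and the Lipschitz constant.

*Proof.* Let $p<p'$ be within $\bar m/4$ of $m$. Let $g$ be the function $\|\Psi-x\|$ truncated to the interval $[r_p(x),r_{p'}(x)]$. It equals each endpoint on a set of Lebesgue measure at least $\bar m/3$. It lies strictly between them on a set of measure at most $C(p'-p)$, and $\nabla g=0$ almost everywhere outside that set. The $L^1$ Poincaré inequality on the cube gives
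$$\frac{\bar m}{3}\big(r_{p'}(x)-r_p(x)\big)\le\int\Big|g-\int g\Big|\le C\int\|\nabla g\|\le C(p'-p).\qquad∎$$

In the constructions below, all constants depend only on $b,\beta,m$. The small constants $c_0,c_1,c_2$ are chosen in this order.

*Step 1: scales.* If $b\le2\beta$, take $K=1$. Otherwise let $K$ be the largest odd integer not exceeding $\frac{d-2b-2}{2}\wedge n^\kappa$. Put
$$s=s_K,\qquad w=w_K,\qquad \lambda=K^{-1/b},\qquad a=c_1s^\beta.$$
In both cases, (1) and $K\le n^\kappa$ give
$$s\le w\le\lambda,\qquad s^\beta=\frac{\lambda^\beta}{\sqrt K},\qquad Kw^{b-1}=s^{\beta-1},\qquad c\rho\le\frac{Kw^{b/2}}{\sqrt n}=\frac{K^\alpha}{\sqrt n}\le s^\beta.\tag{6}$$
In particular, $\sqrt{nw^b}\ge Kw^b/s^\beta=w/s\ge1$.

*Step 2: the manifold.* Identify the flat torus with $[0,1]^b$. Choose $2K$ points $z_i$, indexed by $i=(j,\pm)$ with $1\le j\le K$, so that the balls $B(z_i,3c_0\lambda)$ are disjoint and lie in $(0,(1-m)/8)^b$.

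Fix a smooth nonincreasing function $\theta$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and satisfies $\theta(t)=1-t$ on $[1/5,4/5]$. Define
$$\chi_i(z)=\theta\left(\frac{\|z-z_i\|-c_0w}{c_0s}\right),\qquad \Theta_i(z)=\theta\left(\frac{\|z-z_i\|}{c_0\lambda}-2\right).$$
The functions $\Theta_i$ have disjoint supports, and $\Theta_i=1$ on the support of $\chi_i$.

Let $\eta:[0,1]\to[0,1]$ be smooth, equal to $1$ when $|y-\frac12|\le\frac{1+m}4$ and to $0$ when $|y-\frac12|\ge\frac{3+m}8$. Write $z^1,\dots,z^b$ for the coordinates of $z$. For a number $y_0\in(0,\frac{1+m}4]$ chosen in Step 3, put
$$\varphi(z)=\eta(z^1)\left((z^1-\tfrac12)^2-y_0^2\right)+a\Big(3-2\sum_i\chi_i(z)\Big).$$
The first term vanishes on all the balls $B(z_i,3c_0\lambda)$, and is nonnegative wherever $\eta(z^1)<1$. Now set
$$\Xi=\Big((\cos2\pi z^l,\sin2\pi z^l)_{l\le b},\ \varphi,\ (c_1\lambda^\beta\Theta_i)_i\Big),\qquad \Psi=\Big(\Xi,\sqrt{R^2-\|\Xi\|^2}\Big),$$
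where $R$ is a constant with $R^2\ge1+\sup\|\Xi\|^2$. This uses $2b+2+2K\le d$ coordinates, and we pad with zeros.

For $|\nu|\le\beta$ we have $|\partial^\nu\Theta_i|\le C\lambda^{-|\nu|}$ and, since $w\ge s$, also $|\partial^\nu\chi_i|\le Cs^{-|\nu|}$. The supports are disjoint, so all derivatives of $\Xi$, and hence of $\Psi$, up to order $\beta$ have norm at most $C$. The trigonometric coordinates make $\Psi$ bi-Lipschitz on the torus, with uniform constants.

For $\beta\ge2$, Taylor's theorem now gives $\operatorname{dist}(y'-y,T_y)\le C\|y'-y\|^2$ for all $y,y'$ in the image, where $T_y$ is the tangent space. The reach is therefore at least $c$ [16, Theorem 4.18].

*Step 3: the queries.* For $\sigma\in\{\pm1\}^K$, let $x_\sigma$ have entry $-1$ in the coordinate of $\varphi$, entry $2/\sqrt K$ in each coordinate $(j,\sigma_j)$, and zeros elsewhere. Then $\|x_\sigma\|^2=5$, and by (6),
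$$\|\Psi-x_\sigma\|^2=t_0^2+2g_\sigma,\qquad t_0=\sqrt{R^2+5},\qquad g_\sigma=\varphi-2a\sum_j\Theta_{j,\sigma_j}.$$

On the support of $\chi_{j,\sigma_j}$ we have $g_\sigma=a(1-2\chi_{j,\sigma_j})$. Elsewhere in the balls $B(z_i,3c_0\lambda)$ we have $g_\sigma\ge a$. Hence, for $|t|\le a/2$, the set $\{g_\sigma\le t\}$ is the disjoint union of

- the slab $(z^1-\frac12)^2\le y_0^2-3a+t$, and
- the $K$ balls with centers $z_{j,\sigma_j}$ and radius $c_0\big(w+\frac s2(1+t/a)\big)$.

With $v_b$ the volume of the unit ball, this set has volume
$$V(t)=2\sqrt{y_0^2-3a+t}+V_1(t),\qquad V_1(t)=Kv_bc_0^b\Big(w+\frac s2\big(1+\tfrac ta\big)\Big)^b,$$
which does not depend on $\sigma$.

For small $c_0$ we have $V_1\le m/2$. Choose $y_0^2=3a+(m-V_1(0))^2/4$. For small $c_1$, this gives $y_0\le(1+m)/4$, and the quantity under the square root lies in $[m^2/32,1]$. By (6), $0\le V_1'\le CKw^{b-1}s/a\le C$. Therefore
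$$V(0)=m,\qquad 1\le V'\le C\quad\text{on }[-a/2,a/2].\tag{7}$$

*Step 4: the distributions.* Let $B_i=B(z_i,c_0w)$ and $\xi=c_2/\sqrt{nw^b}$, so that $\xi\le1/2$ by Step 1. Define
$$p_\omega=1+\xi\sum_j\omega_j\big(\mathbf 1_{B_{j,+}}-\mathbf 1_{B_{j,-}}\big),\qquad P_\omega=\Psi_\#(p_\omega\,dz).$$
Cutting the torus into $2^b$ cubes of side $1/2$ verifies (A2′), and Lemma B.6 gives (A1). So $P_\omega\in\mathcal P(d,0)$ for large $L$. For small $c_2$, neighboring indices have $\chi^2$-divergence at most $16\xi^2|B_i|\le1/(50n)$.

Put $\zeta=\xi|B_i|$. By (6), $c\rho\le K\zeta\le a/4$ for small $c_2$. For $|t|\le a/2$, the set $\{g_\sigma\le t\}$ has mass $V(t)+\zeta\langle\sigma,\omega\rangle$ under $p_\omega$. By (7), the NN radius of $P_\omega$ therefore satisfies
$$r_m^\omega(x_\sigma)^2=t_0^2+2V^{-1}\big(m-\zeta\langle\sigma,\omega\rangle\big).\tag{8}$$

Suppose $N=\mathrm{Ham}(\omega,\omega')\ge K/10$. Take $\sigma_j=\omega_j$ on the coordinates where $\omega$ and $\omega'$ differ. On the others, choose the signs $\sigma_j\omega_j$ so that their sum is $0$ or $1$. Because $K$ is odd, this sum is $0$ when $N=1$. In all cases,
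$$\langle\sigma,\omega\rangle\ge N/2,\qquad\langle\sigma,\omega'\rangle\le-N/2.$$
By (7) and (8),
$$r_m^\omega(x_\sigma)\le t_0-c\rho,\qquad r_m^{\omega'}(x_\sigma)\ge t_0+c\rho.$$
Thus no set is $c\rho$-accurate at $t_0$ for both distributions. Likewise, no function has error less than $c\rho$ for both. Lemma B.5 proves Theorem 3.4(b) and the term $\rho$ in Theorem 3.3.

*Step 5: contamination.* Let $\varepsilon>0$, and now put $K=d-b\ge d/2$ and $\xi=c_2\big(1\wedge\sqrt{K/(\varepsilon n)}\big)$. Let $P_0$ be uniform on $[0,1]^b\times\{0\}$. Let $P_{1,\omega}$ put mass $(1\pm\xi\omega_j)/(2K)$ at $\mp2\sqrt K e_{b+j}$, for $1\le j\le K$. The two supports are disjoint, as in [1]. By Lemma B.6, the mixtures $P_\omega=(1-\varepsilon)P_0+\varepsilon P_{1,\omega}$ belong to $\mathcal P(d,\varepsilon)$. Neighboring indices have $\chi^2$-divergence at most $8\varepsilon\xi^2/K\le1/(50n)$.

Let $v_\sigma=e_1+K^{-1/2}\sum_j\sigma_je_{b+j}$. On the atoms, $\langle v_\sigma,\cdot\rangle$ equals $\pm2$. So, for $t\in[0,1]$,
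$$P_\omega(\langle v_\sigma,X\rangle\le t)=(1-\varepsilon)t+\frac\varepsilon2+\frac{\varepsilon\xi}{2K}\langle\sigma,\omega\rangle.$$
The $m$-quantile lies in $(0,1)$, because $\varepsilon<m<1-\varepsilon$.

For $x=-\Lambda v_\sigma$ with $\Lambda\to\infty$, the function $\|y-x\|-\|x\|$ converges to $\langle v_\sigma,y\rangle/\sqrt2$, uniformly on the common support. Taking $\sigma=\omega$, we obtain
$$\sup_x|r_m^\omega(x)-r_m^{\omega'}(x)|\ge\frac{\varepsilon\xi}{\sqrt2\,K}\,\mathrm{Ham}(\omega,\omega').$$
By Lemma B.5, every estimator has error at least $c\varepsilon\xi\ge c'(\varepsilon\wedge\sqrt{\varepsilon d/n})$, with probability at least $1/3$, under some $P_\omega$. Using whichever of the two constructions gives the larger bound completes the proof of Theorem 3.3. ∎
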